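\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hspace{\fill}\rule{1.5ex}{1.5ex}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{The Critical Density for Distributed Consensus over Sensor Networks with Random Multipath Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors can seek a consensus by transmitting simultaneously and letting the channel add their signals. The convergence condition of Scutari and Barbarossa for this scheme requires a positive zero-frequency gain on every link, which almost never occurs in a large network with random fading. We determine when the scheme converges in such a network. We consider static, real, Gaussian channel taps with a common law, a low-pass mean and zero-frequency Rice factor $\kappa$. The channels may be asymmetric, and the delays are heterogeneous, with any fixed bound on the product of loop gain and delay. For a Poisson network of about $N$ sensors on the torus with mean degree $\beta\log N$, we prove a sharp threshold at $\beta=1/(1-e^{-\kappa/2})$. With probability tending to one, the network synchronizes above this value and is exponentially unstable below it. A local rule that silences a vanishing fraction of the sensors gives consensus for every $\beta>1$, which is the connectivity threshold. For lattice networks with $\beta$ a large enough constant, the consensus value is also asymptotically as accurate as the centralized statistic, with no estimation of the weights induced by the asymmetry.
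\end{abstract}

\section{Introduction}

Consensus algorithms allow a sensor network to compute a decision statistic without a fusion center. Scutari and Barbarossa \cite{SB} studied a version that also does without medium access control: all nodes transmit at once, and each reacts to the superposition that reaches it through multipath channels. They proved convergence, for all delays, on quasi-strongly connected networks in which every link has a positive gain at zero frequency and the channels entering each node satisfy a low-pass inequality. Their simulations, with random Gaussian taps, converged without this inequality being imposed. They also discussed operating the network at the smallest power that keeps it connected.

These results leave open whether the algorithm survives random fading in a large network. With Gaussian taps, a fixed fraction of the links has a negative gain, so the hypothesis of \cite{SB} holds with a probability that is exponentially small in the number of links. Later work on over-the-air consensus has avoided the difficulty in two ways. Some schemes assume positive gains \cite{Molinari,CCH}. Others use non-coherent reception and average out the fluctuations over time, with diminishing step sizes \cite{Michelusi,Yang}.

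The closest mathematical results concern signed Laplacians without delays. For \emph{symmetric} random Laplacians, Bandeira \cite{Bandeira} showed that the extreme eigenvalue is governed by the extreme diagonal entry, and deduced sharp thresholds on complete and Erd\H{o}s--R\'enyi graphs. His comparison with the mean Laplacian uses the large spectral gap of these graphs. For asymmetric signed networks there are criteria based on eventual positivity \cite{Altafini} and on matrix phases \cite{KNH}. A spatial network combines three obstacles. Its spectral gap is far smaller than the norm of the fading. Its Laplacian need not be symmetric, so the usual quadratic form does not decide stability. Finally, the delays create infinitely many characteristic roots.

In this work we treat static Gaussian fading with identically distributed links, a low-pass mean channel, and a bounded product of loop gain and delay. Our contributions are the following: i) We give a sharp criterion for convergence on spatial networks that are locally well connected. It involves only the node degrees and the Rice factor, and it yields the exact critical density of a random deployment; ii) We show that, if each node falls silent when its total received gain is too small, a random deployment reaches consensus down to the connectivity threshold of \cite{Penrose,GK}; iii) We prove that speed and accuracy are essentially preserved for reciprocal fading above the threshold, and for asymmetric fading on vertex-transitive networks of small effective resistance. The main tool is a deterministic stability lemma whose tolerance to signed, asymmetric, delayed perturbations does not depend on the size or the spectral gap of the network.

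\section{How Consensus Is Sought over Randomly Fading Channels}

Each of $N$ sensors holds a real number $g_i$, obtained from its measurement, and a weight $c_i>0$. The statistic of interest is $f=\sum_ic_ig_i/\sum_ic_i$. An undirected graph $\G$ records which nodes are within radio range of each other. We write $\Nb_i$ for the neighbors of $i$, $n_i=|\Nb_i|$ for its degree, and $B(i,\ell)$ for the set of nodes at most $\ell$ hops from $i$. The algorithm of \cite{SB} is
\begin{equation}\label{sys}
\dot x_i(t)=g_i+\frac{K}{c_i}\sum_{j\in\Nb_i}\sum_{l=1}^{L}a_{ij}^{(l)}\Big(x_j\big(t-\tau_{ij}^{(l)}\big)-x_i(t)\Big),\qquad i=1,\dots,N,
\end{equation}
where $K>0$ is the coupling gain, and $a_{ij}^{(l)}$ and $\tau_{ij}^{(l)}$ are the amplitude and the delay of path $l$ from $j$ to $i$. The zero-frequency gain of that link is $A_{ij}=\sum_la_{ij}^{(l)}$.

\begin{definition}[\cite{SB}]
System (\ref{sys}) \emph{globally synchronizes} if there is a number $\alpha^\star$ such that $\dot x_i(t)\to\alpha^\star$ for all $i$ and all continuous initial functions.
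\end{definition}

We let $N\to\infty$, and ``w.h.p.'' means with probability tending to one. The parameter $d=d(N)$ gives the order of the degrees. A constant $b\ge1$, which may be arbitrarily large, an integer $m\ge2$, and the law of the taps are fixed. We always assume $d\ge b^{-1}\log N$, with natural logarithms.

\head{Channel model}. We make two assumptions.

\noindent\textbf{a1)} The weights and delays are fixed before the taps are drawn, and satisfy $1/b\le c_i\le b$ and $0\le Kd\,\tau_{ij}^{(l)}\le b$.

\noindent\textbf{a2)} The vectors $a_{ij}=(a_{ij}^{(1)},\dots,a_{ij}^{(L)})$ have a common real Gaussian law with mean $(\mu_1,\dots,\mu_L)$. The gain $A_{ij}$ has mean $1$ and variance $1/\kappa$, with $0<\kappa<\infty$. Either all the vectors are independent (\emph{asymmetric fading}), or $a_{ij}=a_{ji}$ and they are otherwise independent (\emph{reciprocal fading}). The \emph{mean} channel of every link is low-pass:
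\begin{equation}\label{lowpass}
\Big|\sum\nolimits_l\mu_le^{-\jj\omega\tau_{ij}^{(l)}}\Big|\le1\qquad\text{for all }\omega\in\mathbb R.
\end{equation}

Condition (\ref{lowpass}) holds for all delays when $\mu_l\ge0$, as in the fading model simulated in \cite{SB}. Any positive mean of $A_{ij}$ can be absorbed into $K$. No condition is imposed on the realized channels.

\head{Network model}. We use two properties of $\G$.

\noindent\textbf{g1)} $|B(i,\ell)|\le b\,d\,\ell^{\,b}$ for all $i$ and all $\ell\ge1$.

\noindent\textbf{g2)} $\G$ is connected, $n_i\ge d/b$ for all $i$, and any two nodes (possibly equal) at most three hops apart are joined by at least $d^{m-1}/b$ walks of length $m$.

These properties allow an arbitrarily small spectral gap. Our two main examples lie on the two-dimensional unit torus, with a link between any two nodes at distance at most $r$. In the \emph{Poisson network}, the nodes form a Poisson process of intensity $N$, so that there are $(1+o(1))N$ of them w.h.p., and $d=\pi r^2N$. In the \emph{lattice network}, they form a $\sqrt N\times\sqrt N$ grid and $d$ is their common degree.

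\section{Sharp Conditions for Achieving Consensus}

Let $\mathbf L$ be the signed Laplacian, with $\mathbf L_{ij}=-A_{ij}$ on the links and zero row sums, and let $\gamma\neq0$ satisfy $\gamma^T\mathbf L=0$. Convergence is decided by the quantity
\[
\Lambda=\sum_{i:\ n_i\ge d/b}e^{-\kappa n_i/2}.
\]
Under \textbf{g2)}, this sum runs over all nodes.

\begin{theorem}\label{main}
Assume \textbf{a1)}, \textbf{a2)} and \textbf{g1)}, and fix $\varepsilon>0$.

\noindent i) If \textbf{g2)} holds and $\Lambda\le N^{-\varepsilon}$, then w.h.p.\ $\mathbf L$ has rank $N-1$ and system (\ref{sys}) globally synchronizes, exponentially in time, on the value
\begin{equation}\label{alpha}
\alpha^\star(g)=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i+K\sum_i\gamma_i\sum_{j\in\Nb_i}\sum_la_{ij}^{(l)}\tau_{ij}^{(l)}}.
\end{equation}

\noindent ii) If $\Lambda\ge N^{\varepsilon}$, then w.h.p.\ system (\ref{sys}) has a characteristic root with real part at least $cKd$, where $c>0$ does not depend on $N$. In particular, it does not globally synchronize.
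\end{theorem}

\begin{corollary}\label{cor}
Assume \textbf{a1)} and \textbf{a2)}, and let $d/\log N\to\beta\in(0,\infty)$. Set
\[
\beta_c=\frac1{1-e^{-\kappa/2}}\ \text{ for the Poisson network},\qquad \beta_c=\frac2\kappa\ \text{ for the lattice network}.
\]
Then w.h.p.\ system (\ref{sys}) globally synchronizes if $\beta>\beta_c$, and is exponentially unstable if $\beta<\beta_c$.
\end{corollary}

The instability is caused by a few nodes whose total gain $\sum_jA_{ij}$ is negative. A node can measure this total from one constant pilot sent by all nodes together, which suggests the following \emph{muting rule}. Node $i$ stops transmitting if $\sum_{j\in\Nb_i}A_{ij}<\theta d$. The other nodes, called active, run (\ref{sys}) with the signals that remain. A muted node keeps listening and runs (\ref{sys}) with $K/c_i$ replaced by $Kd/\sum_{j\text{ active}}A_{ij}$, which it obtains from a second pilot.

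\begin{theorem}\label{mute}
Assume \textbf{a1)}, \textbf{a2)}, \textbf{g1)} and \textbf{g2)}, and fix $0<\theta\le1/(2b)$. W.h.p.\ the rule mutes at most $N^{1-c}$ nodes, for a constant $c>0$, and the whole network globally synchronizes on the value (\ref{alpha}) of the active subnetwork. For the Poisson network this holds for every $\kappa>0$ and every $\beta>1$, if $\theta$ is small enough.
\end{theorem}

The last result concerns speed and accuracy. As in \cite{SB}, the convergence rate is the distance from the imaginary axis to the nearest nonzero characteristic root. Also as in \cite{SB}, a second run with all $g_i=1$ removes the delays from (\ref{alpha}) and gives the estimate
\[
\hat f=\frac{\alpha^\star(g)}{\alpha^\star(\one)}=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i}.
\]
Let $\lambda_2$ be the algebraic connectivity of the unweighted graph $\G$, and let $\mathcal R$ be the largest effective resistance between two of its nodes.

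\begin{theorem}\label{acc}
Assume \textbf{a1)}, \textbf{a2)}, \textbf{g1)} and \textbf{g2)}. In each of the following cases, w.h.p.\ system (\ref{sys}) globally synchronizes at a rate of at least $cK\lambda_2$, where $c>0$ does not depend on $N$.

\noindent i) The fading is reciprocal and $\Lambda\le N^{-\varepsilon}$ for a fixed $\varepsilon>0$. In this case $\hat f=f$.

\noindent ii) The fading is asymmetric, $\G$ is vertex-transitive, and $\mathcal R\log N\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\kappa$. In this case $\gamma$ can be scaled so that, w.h.p., $1/2\le\gamma_i\le2$ for all $i$, and
\begin{equation}\label{gam}
\frac1N\sum\nolimits_i(\gamma_i-1)^2=O(\mathcal R)\quad\text{in probability}.
\end{equation}
Case ii) includes the lattice network, with $\mathcal R=O(1/\log N)$, whenever $\beta$ exceeds a constant that depends only on $\kappa$.
\end{theorem}

\begin{proof}[Proofs] See the Appendix.\end{proof}

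\noindent\textbf{Remark 1 - Why negative links are tolerated:} A fixed fraction of the links is negative however large $d$ is. The proof replaces the one-hop channels by effective multi-hop channels that retain all the relevant characteristic roots. Above the threshold, these effective channels have positive zero-frequency gains and satisfy a low-pass inequality like that of \cite{SB}. The threshold depends neither on the delays nor on whether the fading is reciprocal.

\head{Remark 2 - The cost of fading:} For $\beta<1$ the Poisson network is disconnected w.h.p.\ \cite{Penrose}, so the range $\beta>1$ in Theorem \ref{mute} cannot be lowered. The constant $1-e^{-\kappa/2}$ also governs exact label recovery from symmetric Gaussian observations on this graph, as shown by Gaudio, Guan, Niu and Wei \cite{Gaudio}. The obstruction there is the same, namely a node with a negative total. They reach their threshold with a two-phase decoder and do not consider the stability of a linear system.

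\head{Remark 3 - Accurate decisions without estimating $\gamma$:} On a strongly connected unbalanced network, the procedure of \cite{SB} uses $N+1$ coordinated runs to estimate $\gamma$. In case ii) of Theorem \ref{acc} these runs are asymptotically unnecessary. Indeed, $\hat f-f=\sum_i(\gamma_i-1)c_i(g_i-f)/\sum_i\gamma_ic_i$. By (\ref{gam}), this is $O(\sqrt{\mathcal R})$ times the root mean square of $g_i-f$, simultaneously for all data. Suppose also that the $g_i$ are unbiased measurements with variances $1/c_i$, independent of each other and of the channels. Given the channels, the ratio of the variances of $\hat f$ and of the best linear estimate $f$ is
\[
\frac{\sum_ic_i\gamma_i^2\ \sum_ic_i}{(\sum_ic_i\gamma_i)^2}=1+O(\mathcal R).
\]

\head{Remark 4 - Role of the bound on the delays:} The bound in \textbf{a1)} cannot simply be dropped. Take a reciprocal network that satisfies the conclusion of Theorem \ref{main} i) with zero delays, and give a delay $\tau$ to a single tap $a<0$. The derivative at zero of the characteristic function is a positive multiple of $\sum_ic_i+Ka\tau$. For large $\tau$ it is negative, and a positive real root appears.

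\section{Numerical Example and Conclusion}

The table evaluates the formulas of Corollary \ref{cor}.
\begin{center}
\begin{tabular}{c|c|c|c}
$\kappa$ & fraction of negative links & $\beta_c$, Poisson & $\beta_c$, lattice\\\hline
$1/4$ & $0.309$ & $8.51$ & $8$\\
$1$ & $0.159$ & $2.54$ & $2$\\
$4$ & $0.023$ & $1.16$ & $0.5$
\end{tabular}
\end{center}
The first experiment of \cite{SB} uses five independent taps whose standard deviations are half their means, so $4\le\kappa\le20$ for every delay spread. In a large Poisson network with these channels, a mean degree $16\%$ above the connectivity threshold is therefore enough.

In summary, under \textbf{a1)} and \textbf{a2)}, random multipath fading raises the mean degree needed for consensus in a Poisson network by exactly the factor $1/(1-e^{-\kappa/2})$, and a local test removes this factor. We have not treated receiver noise, channels that change during a run, or link statistics that depend on distance. For asymmetric fading outside case ii) of Theorem \ref{acc}, including the Poisson network, we prove convergence but give no quantitative bound on the rate or on $\gamma$.

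\section{Appendix}

We rescale time so that $Kd=1$. The letters $c$ and $C$, without subscripts, denote positive constants that do not depend on $N$ or $d$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum row sum norm. Absolute values of matrices and inequalities between them are entrywise.

Let $H_{ij}(s)=d^{-1}\sum_la_{ij}^{(l)}e^{-s\tau_{ij}^{(l)}}$ on the links, and $H_{ij}=0$ elsewhere. Put $\bar H=\E H$, $W=H-\bar H$, $T=\diag(c_i)$, $D=\diag(D_i)$ with $D_i=\sum_jH_{ij}(0)$, and $\bar D=\diag(n_i/d)$. The characteristic function of (\ref{sys}) is
\[
p(s)=\det M(s),\qquad M(s)=sT+D-H(s).
\]
We also set $P(s)=(sT+D)^{-1}H(s)$ and $\bar P(s)=(sT+\bar D)^{-1}\bar H(s)$.

\head{Size of the fading}: For $i\in\Nb_k$, the difference $D_i-\bar D_i$ is the $i$-th entry of $W(0)\one_{B(k,2)}$. Hence, by \textbf{g1)},
\begin{equation}\label{local}
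\sum\nolimits_{i\in\Nb_k}(D_i-\bar D_i)^2\le Cd\,\|W(0)\|^2\qquad\text{for all }k.
\end{equation}
Suppose that the entries of $\bar P(s)$ are $O(1/d)$. Then $|(\bar Pv)_i|^2\le(C/d)\sum_{k\in\Nb_i}|v_k|^2$, and (\ref{local}) gives $\|(D-\bar D)\bar P\|\le C\|W(0)\|$. Since $P-\bar P=(sT+D)^{-1}[W-(D-\bar D)\bar P]$, we obtain
\begin{equation}\label{pert}
\|P(s)-\bar P(s)\|\le C\,\frac{\|W(s)\|+\|W(0)\|}{\min_i|sc_i+D_i|}.
\end{equation}
The same proof applies if some of the $D_i$, in the definition of $P$ and in (\ref{pert}), are replaced by $\bar D_i$.

\begin{lemma}\label{typ}
Assume \textbf{a1)}, \textbf{a2)} and \textbf{g1)}, and fix $r_0,\eta>0$. The following hold w.h.p.

\noindent i) All $|A_{ij}|\le C\sqrt d$, and the matrix $(\sum_l|a_{ij}^{(l)}|)$ has row and column sums at most $Cd$.

\noindent ii) $\|W(s)\|\le d^{-2/5}$ for $|s|\le r_0$.

\noindent iii) $\|W(s)\|\le\eta(1+|s|)$ for $\re s\ge-1$.
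\end{lemma}

\begin{proof}
Part i) follows from Chernoff's bound, since $n_i\le bd$ and $d\ge b^{-1}\log N$. For ii) we use the theorem of Bandeira and van Handel \cite{BvH}: an $N\times N$ matrix with independent centered Gaussian entries has expected norm at most $C(\sigma+\sigma_*\sqrt{\log N})$, where $\sigma^2$ is the largest row or column sum of the variances and $\sigma_*^2$ is the largest variance. Apply it to the two triangular parts of the matrix with entries $(a_{ij}^{(l)}-\mu_l)(\tau_{ij}^{(l)})^n$. This matrix then has expected norm at most $Cb^n\sqrt d$. Expanding the exponentials gives $\E\sup_{|s|\le r_0}\|W(s)\|\le Ce^{br_0}d^{-1/2}$, and Markov's inequality gives ii). By i), $\|W(s)\|\le C$ for $\re s\ge-1$. So iii) follows from ii) with $r_0=C/\eta$.
\end{proof}

\head{Stability without a spectral gap}: The next lemma is deterministic. Looking for positivity after several hops is in the spirit of \cite{Altafini}, and the use of the maximum principle follows \cite{SB}.

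\begin{lemma}\label{det}
Assume \textbf{a1)}, \textbf{g1)}, \textbf{g2)} and (\ref{lowpass}), with $\sum_l\mu_l=1$. For every $\delta>0$ there is $\eta>0$, depending only on $\delta,b,m$ and the $\mu_l$, with the following property. Suppose that the taps are real, that $\delta\le D_i\le1/\delta$ for all $i$, and that $\|W(s)\|\le\eta(1+|s|)$ for $\re s\ge-1$. Then:

\noindent i) $p$ has a simple root at $0$ and no other root with $\re s\ge0$;

\noindent ii) if moreover $\gamma\in[1/2,2]^N$, every nonzero root satisfies $\re s\le-c\lambda_2/d$.
\end{lemma}

\begin{proof}
\emph{Step 1: an entrywise bound.} The matrix $S=\bar P(0)$ is the simple random walk on $\G$. By reversibility, $\|S^n\|\le b$ for all $n$. Moreover,
\begin{equation}\label{chain}
(S^{m\ell})_{ik}\ge c^{\,\ell}/d\qquad\text{for }\ell\ge1,\ k\in B(i,\ell).
\end{equation}
Indeed, \textbf{g2)} gives $(S^m)_{jk}\ge c/d$ for nodes at most three hops apart. For $k\in B(i,\ell+1)$, choose $v\in B(i,\ell-1)$ at most two hops from $k$. The neighbors $j$ of $v$ number at least $d/b$, lie in $B(i,\ell)$, and are at most three hops from $k$. Summing over them proves (\ref{chain}) by induction.

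By (\ref{lowpass}) and the maximum principle, $|\bar H_{ij}(s)|\le1/d$ for $\re s\ge0$. Since $c_i/\bar D_i\ge b^{-2}$,
\begin{equation}\label{mean}
|\bar P(s)|\le|1+s/b^2|^{-1}S\qquad(\re s\ge0).
\end{equation}
The functions $d\bar H_{ij}$ are uniformly Lipschitz for $\re s\ge-1$. We can therefore choose a constant $\sigma_0\in(0,1)$ such that $|\bar P(s)|\le1.1\,S$ and $|sc_i+D_i|\ge c(1+|s|)$ on $\Omega=\{\re s>-\sigma_0\}$.

By (\ref{pert}), the matrix $E=P^2-\bar P^2$ satisfies $\|E\|\le C\eta$ on $\Omega$. Its entries vanish beyond two hops, and $E(0)\one=0$. Put $R=\sum_{n\ge1}\bar PE^n\bar P$. Then $\bar P^2+R=\bar P(I-E)^{-1}\bar P$, and so
\begin{equation}\label{det1}
\det(I-P^2)=\det(I-E)\,\det(I-\bar P^2-R).
\end{equation}
The rows and columns of $\bar P$ have norm at most $C/\sqrt d$. Thus the entries of $\bar PE^n\bar P$ have modulus at most $C(C\eta)^n/d$, and they vanish beyond $2n+2$ hops. By (\ref{chain}), $|\bar PE^n\bar P|\le(C\eta)^nS^{2m(n+1)}$ with a larger $C$. Given any $\vartheta\in(0,1/4)$, a small enough $\eta$ therefore yields
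\begin{equation}\label{Rb}
|R(s)|\le\vartheta\sum\nolimits_{n\ge1}4^{-n}S^{2n}\qquad(s\in\Omega).
\end{equation}
The constants below do not depend on $\vartheta$, which we take as small as needed.

\emph{Step 2: the effective channel.} Define
\[
\bar Q=\sum\nolimits_{n\ge1}2^{-n}\bar P^{2n},\qquad Z=(I+\bar Q)R,\qquad Q=\bar Q+Z,
\]
and put $q=Q(0)$ and $\bar q=\bar Q(0)$. Since $(I+\bar Q)\bar P^2=2\bar Q$, we have
\begin{equation}\label{det2}
I-Q=(I+\bar Q)(I-\bar P^2-R).
\end{equation}
By (\ref{det1}) and (\ref{det2}), $\det(I-Q)$ equals $p$ times a function analytic on $\Omega$. Multiplying the series for $I+\bar Q$ by (\ref{Rb}) gives
\begin{equation}\label{rel}
|\bar Q(s)|\le|1+s/b^2|^{-2}\,\bar q,\qquad|Z(s)|\le\vartheta\,\bar q\qquad(\re s\ge0).
\end{equation}
On all of $\Omega$, the same computation bounds $|\bar Q|$ and $|Z|/\vartheta$ by $\sum_{n\ge1}0.61^nS^{2n}$. Hence $\bar Q$ and $Z/\vartheta$ are bounded by $C$ on $\Omega$, in both matrix norms. By Cauchy's estimates, so are their first two derivatives for $\re s\ge-\sigma_0/2$.

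Now $R(0)\one=0$, and $q\ge(1-\vartheta)\bar q>0$ by (\ref{rel}) and (\ref{chain}). So $q$ is a stochastic matrix with positive entries. Let $\pi$ be its stationary distribution.

\emph{Step 3: the effective channel is low-pass.} For $|s|<\sigma_0$, let
\[
\Phi_i(s)=\sum\nolimits_k\frac{Q_{ik}(s)Q_{ik}(-s)}{q_{ik}},
\]
and define $\bar\Phi_i$ in the same way from $\bar Q$ and $\bar q$. The function $\Phi_i-\bar\Phi_i$ is analytic and even, and it vanishes at $0$. For $\re s\ge0$, (\ref{rel}) gives
\[
|Q_{ik}(s)/q_{ik}-\bar Q_{ik}(s)/\bar q_{ik}|\le4\vartheta,\qquad|\bar Q_{ik}(s)|\le\bar q_{ik}.
\]
Hence $|\Phi_i-\bar\Phi_i|\le4\vartheta\|Q(-s)\|_\infty+\|Z(-s)\|_\infty\le C\vartheta$. By evenness this holds on the whole disc, and Schwarz's lemma improves it to $C\vartheta|s|^2$.

The taps are real, so $Q(-\jj\omega)$ is the complex conjugate of $Q(\jj\omega)$. For $|\omega|<\sigma_0$, the Cauchy--Schwarz inequality and (\ref{rel}) give
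\[
\Big(\sum\nolimits_k|Q_{ik}(\jj\omega)|\Big)^2\le\Phi_i(\jj\omega)\le(1+\omega^2/b^4)^{-2}+C\vartheta\omega^2.
\]
For $|\omega|\ge\sigma_0$ we use (\ref{rel}) directly. For small $\vartheta$, we conclude that
\begin{equation}\label{eff}
\|Q(\jj\omega)\|_\infty\le1-c\min(\omega^2,1)\qquad(\omega\in\mathbb R).
\end{equation}
Each sum $\sum_k|Q_{ik}(s)|$ is subharmonic. It is at most $1$ on the imaginary axis, and at most $1/2$ for large $|s|$ with $\re s\ge0$. It is therefore less than $1$ for $\re s>0$. Together with (\ref{eff}), this excludes nonzero roots with $\re s\ge0$.

For real $s\ge0$ we have $\bar Q(s)\one\le(1+s/b^2)^{-2}\one$, with equality at $0$. Writing $Q'=Q'(0)$, we get
\begin{equation}\label{drift}
Q'\one\le(-2/b^2+C\vartheta)\one\le-b^{-2}\one.
\end{equation}
The adjugate of $I-q$ is a nonzero multiple of $\one\pi^T$. So the derivative of $\det(I-Q)$ at $0$ is a nonzero multiple of $\pi^TQ'\one\ne0$. Since $M(0)\one=0$, the point $0$ is a root of $p$, and it is simple. This proves i).

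\emph{Step 4: the rate.} We first show that $\pi$ is comparable to the uniform distribution. The vector $\nu=D\gamma$ satisfies $\nu^TP(0)=\nu^T$, so $\nu^T(I-E(0))=\nu^TS^2$. Hence $z^T=\nu^TS$ satisfies $z^T(S^2+R(0))=z^T$, and its entries lie between $c$ and $C$. The matrix $I+\bar q=(I-S^2/2)^{-1}$ is invertible, so (\ref{det2}) shows that $z^T$ is a multiple of $\pi^T(I+\bar q)$. As $0\le\pi^T\bar q\le2\pi^Tq=2\pi^T$, it follows that $c/N\le\pi_i\le C/N$. Our spectral norm bounds thus hold in $\ell^2(\pi)$ too.

Let $s=-\sigma+\jj\omega$ be a root with $\sigma>0$. Since $\lambda_2/d\le2b$, we may assume that $\sigma$ is below any fixed constant. Choose $y=Q(s)y$ with $\|y\|_\pi=1$. From $1\le\|Q(s)\|_\infty\le\|Q(\jj\omega)\|_\infty+C\sigma$ and (\ref{eff}), we get $|s|^2\le C\sigma$. Taylor's formula gives
\begin{equation}\label{taylor}
(I-q)y=sQ'y+O(|s|^2)\qquad\text{in }\ell^2(\pi).
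\end{equation}
Put $\mathcal D=\frac12\sum_{i,k}\pi_iq_{ik}|y_i-y_k|^2=\re\langle y,(I-q)y\rangle_\pi$. Cauchy's estimates give
\[
\sum\nolimits_k(Q'_{ik})^2/q_{ik}=\sum\nolimits_kQ''_{ik}(0)-\tfrac12\Phi_i''(0)\le C.
\]
Since $Q'$ is real, the Cauchy--Schwarz inequality then yields
\[
|\im\langle y,Q'y\rangle_\pi|=\Big|\sum\nolimits_{i,k}\pi_iQ'_{ik}\im\big(y_i^*(y_k-y_i)\big)\Big|\le C\sqrt{\mathcal D}.
\]
By (\ref{taylor}), $\mathcal D\le C\sigma+C\sqrt{\sigma\mathcal D}$, and so $\mathcal D\le C\sigma$.

On the links, $q_{ik}\ge c/d$ by (\ref{chain}). With $y_0=\pi^Ty$, this gives $1-|y_0|^2=\|y-y_0\one\|_\pi^2\le C\sigma d/\lambda_2$. Finally, multiply (\ref{taylor}) by $\pi^T/s$ to obtain $y_0\,\pi^TQ'\one=O(\sqrt{\sigma d/\lambda_2})$. By (\ref{drift}), these two estimates force $\sigma\ge c\lambda_2/d$.
\end{proof}

\head{Sufficiency (Theorem \ref{main} i))}: The variable $D_i$ is Gaussian, with mean $n_i/d$ and variance $n_i/(\kappa d^2)$. For $0<\delta'<1$ and $\rho=(1-\delta')^2$, H\"older's inequality gives
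\[
\sum\nolimits_i\Prob\{D_i\le\delta'n_i/d\}\le\sum\nolimits_ie^{-\rho\kappa n_i/2}\le N^{1-\rho}\Lambda^\rho,
\]
which tends to zero for small $\delta'$. By this and Lemma \ref{typ}, Lemma \ref{det} i) applies w.h.p.

The root at $0$ is simple, so $M(0)=\mathbf L/d$ has rank $N-1$ and $\gamma^TM'(0)\one\ne0$. A function $\alpha t\one+x^0$ solves (\ref{sys}) exactly when $M(0)x^0=Tg-\alpha M'(0)\one$. This equation is solvable for $\alpha=\gamma^TTg/\gamma^TM'(0)\one$, which is (\ref{alpha}).

For a linear autonomous retarded equation, each half-plane $\re s\ge-\sigma$ contains finitely many characteristic roots. Each homogeneous solution is a combination of the corresponding modes plus a term $O(e^{-\sigma t})$ \cite[Ch.~7]{Hale}. Hence every homogeneous solution tends exponentially to a multiple of $\one$, and by the equation its derivative tends exponentially to zero. This proves part i).

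\head{Necessity (Theorem \ref{main} ii))}: Put $\zeta_i=-D_i/c_i$, the growth rate that node $i$ would have if the other states were held at zero. We show that the nodes with the largest $\zeta_i$ are far apart, and then that they produce a root of $p$. The hypothesis gives $Ne^{-\kappa d/(2b)}\ge1$, so $d$ is of order $\log N$.

\emph{Step 1: choosing a level.} For $u>0$ let $\mathcal B(u)=\{i:\zeta_i\ge u\}$ and $\mathsf n(u)=\E|\mathcal B(u)|$. Isolated nodes never belong to $\mathcal B(u)$. For the others, with $\xi$ a standard normal variable,
\[
\Prob\{\zeta_i\ge u\}=\Prob\{\xi\ge z_i(u)\},\qquad z_i(u)=\sqrt{\kappa/n_i}\,(n_i+uc_id).
\]
For $0\le z=O(\sqrt{\log N})$ we have $\Prob\{\xi\ge z\}=N^{o(1)}e^{-z^2/2}$. If $n_i\ge d/b$ and $u\le1$, then $z_i(u)^2=\kappa n_i+O(u\log N)$. Hence $\mathsf n(u_0)\ge N^{\varepsilon/2}$ for some constant $u_0>0$. Also $z_i(u)\ge cu\sqrt d$ for every $i$, so $\mathsf n(U)\le1/N$ for some constant $U$.

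For $j\neq i$, let $\zeta_j^{(i)}$ be $\zeta_j$ with the term $A_{ji}$, if present, deleted. This variable is independent of $\zeta_i$. By Lemma \ref{typ} i), w.h.p.\ it differs from $\zeta_j$ by $o(1)$ for all $i,j$. The Gaussian tail bound gives $\Prob\{\zeta_j^{(i)}\ge u_0/2\}\le N^{-2\varepsilon_1}$ for some constant $\varepsilon_1\in(0,\varepsilon/2)$. By continuity, choose $u=u(N)\in[u_0,U]$ with $\mathsf n(u)=N^{\varepsilon_1}$, and put $\mathcal B=\mathcal B(u)$. By \textbf{g1)} and a union bound, the probability that two nodes of $\mathcal B$ are within $\log^2N$ hops is at most $N^{-\varepsilon_1+o(1)}+o(1)$.

The terms with $z_i(u)>2\sqrt{\log N}$ contribute at most $1/N$ to $\mathsf n(u)$, and $z_i(u+4\delta)\le(1+4\delta/u_0)z_i(u)$. Hence $\mathsf n(u+4\delta)\ge N^{\varepsilon_1/2}$ for a small constant $\delta>0$. The variables $\zeta_i$ of two unlinked nodes are independent, so the variance of $|\mathcal B(u+4\delta)|$ is at most $bd$ times its mean. By Chebyshev's inequality, w.h.p.
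\[
s_0:=\max\nolimits_i\zeta_i\in[u+4\delta,\,U].
\]

\emph{Step 2: locating a root.} We work on these events and those of Lemma \ref{typ}, with $s$ in the disc $|s-s_0|\le3\delta$. Obtain $\tilde D$ from $D$ by replacing $D_i$ with $\bar D_i$ for $i\in\mathcal B$. Since $\re s\ge u+\delta$, we have $|sc_i+\tilde D_i|\ge\delta/b$ for all $i$.

On the links, $|\bar P_{ik}(s)|\le1/(dw_i)$, where $w_i=u_0c_i+\bar D_i\in[c,C]$. This majorant is self-adjoint in $\ell^2(w)$ and has row sums at most $1-c$. So $\bar P$ has norm at most $1-c$ in that space. By (\ref{pert}), the matrix $\tilde P=(sT+\tilde D)^{-1}H$ satisfies $\|\tilde P-\bar P\|=o(1)$. Hence $G=\sum_{n\ge0}\tilde P^n$ is analytic, invertible and bounded, and $|G_{ik}|\le Ce^{-c\ell}$ for nodes $\ell$ hops apart. Also $G_{ii}=1+(\tilde PG)_{ii}=1+o(1)$, because the rows of $\tilde P$ have norm $o(1)$.

Now $MG=sT+\tilde D-(\tilde D-D)G$. Each row of this matrix with index outside $\mathcal B$ has a single nonzero entry, on the diagonal. So in the disc $p$ has the same roots as $\det Y$, where $Y$ is the $\mathcal B\times\mathcal B$ block of $T^{-1}MG$. Uniformly in $s$ and in distinct $i,k\in\mathcal B$,
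\[
Y_{ii}(s)=s-\zeta_i+o(1),\qquad|Y_{ik}(s)|\le N^{-4}.
\]
By Cauchy's estimate, $|Y_{ii}'-1|\le1/2$ for $|s-s_0|\le2\delta$. The part of this smaller disc where $|Y_{ii}|\le N^{-2}$ thus has diameter at most $4N^{-2}$. There are at most $N$ such sets, so some circle with center $s_0$ and radius in $[\delta,2\delta]$ avoids all of them.

On this circle $Y$ is strictly diagonally dominant, and it remains so as its off-diagonal part is scaled to zero. Therefore $\det Y$ has as many roots inside the circle as $\prod_iY_{ii}$. By Rouch\'e's theorem, the factor with $\zeta_i=s_0$ has one. So $p$ has a root with real part at least $u_0$. Adding the corresponding real mode to a solution changes its derivative by an unbounded function, which rules out global synchronization. This proves part ii).

\head{Critical density (Corollary \ref{cor})}: We rescale space so that the range is $1$ and the Poisson intensity is $d/\pi$. The next lemma uses a tiling argument of a standard type; compare \cite{Gaudio}.

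\begin{lemma}\label{geo}
Let $d/\log N\to\beta\in(0,\infty)$. For suitable $b$ and $m$, the lattice network satisfies \textbf{g1)} and \textbf{g2)} for large $N$. The Poisson network satisfies \textbf{g1)} w.h.p., and also \textbf{g2)} if $\beta>1$.
\end{lemma}

\begin{proof}
W.h.p.\ every unit square holds at most $Cd$ nodes, which gives \textbf{g1)}. Tile the torus with square cells whose side $h$ tends to a small positive constant. Call two distinct cells adjacent if their centers are within $1-2h$. Any two nodes in equal or adjacent cells are linked. Each cell has $J=(\pi+O(h))/h^2$ adjacent cells.

Call a cell poor if it holds fewer than $\rho d$ nodes. For small $\rho$ the lattice has no poor cell. In the Poisson network, $J$ given cells are all poor with probability at most $\Prob\{\mathrm{Poisson}(Jh^2d/\pi)\le J\rho d\}$. If $\beta>1$, this is at most $N^{-1-c}$ when first $h$ and then $\rho$ are small. Hence, w.h.p., every square window of a given fixed size contains fewer than $J$ poor cells. In particular, each node is linked to all nodes of some non-poor cell adjacent to its own, and $n_i\ge\rho d$.

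Let $i$ and $k$ be at Euclidean distance at most $3$, and choose such a cell for each. Surround both cells by $J$ disjoint concentric square frames of cells, each of thickness between $1$ and $2$. One frame contains no poor cell. Let $\mathcal C$ be the set of cells enclosed by this frame that can be reached from the cell chosen for $i$ through adjacent, enclosed, non-poor cells.

At least $J$ cells outside $\mathcal C$ are adjacent to it: $J/2$ that follow its lexicographically last cell, and $J/2$ that precede its first. They cannot all be poor, and a step cannot cross the frame. So one of them lies in the frame. The same holds for $k$. The two chosen cells are thus joined by a chain of non-poor cells of bounded length. By repeating cells we give the chain a fixed number $m-1$ of terms. Choosing one node per term gives at least $(\rho d-2)^{m-1}$ walks from $i$ to $k$.

Finally, every point of the torus is within distance $1$ of a node, and nodes at distance at most $3$ are connected. So $\G$ is connected.
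\end{proof}

For the lattice, $\Lambda=N^{1-\beta/\beta_c+o(1)}$, and Theorem \ref{main} applies. For the Poisson network we apply the theorem conditionally on the positions. Here $\E\sum_ie^{-\kappa n_i/2}=Ne^{-d/\beta_c}$. Since $\beta_c>1$, Markov's inequality and Lemma \ref{geo} settle the case $\beta>\beta_c$.

For $\beta<\beta_c$, put $n=\lfloor de^{-\kappa/2}\rfloor$ and enlarge $b$ so that $n\ge d/b$. Take $cN/d$ disjoint discs of radius $2$. Call a disc successful if it has exactly one node within $1/d$ of its center, exactly $n$ further nodes within $1-1/d$, and no other node within $1+1/d$. Its central node then has degree $n$. The discs succeed independently, each with probability at least
\[
\frac cd\,e^{-d}\,\frac{d^n}{n!}\ge c\,d^{-3/2}\,e^{\kappa n/2}\,e^{-d/\beta_c},
\]
by Stirling's formula. The expected number of successes tends to infinity, so w.h.p.\ at least half that number occur. Then $\Lambda\ge N^{1-\beta/\beta_c-o(1)}$, and Theorem \ref{main} ii) applies.

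\head{The muting rule (Theorem \ref{mute})}: A node is muted with probability at most $e^{-\kappa n_i/8}\le N^{-2c}$, so Markov's inequality bounds the number of muted nodes. Each has $|D_i-\bar D_i|\ge1/(2b)$. By (\ref{local}) and Lemma \ref{typ} ii), w.h.p.\ every node has at most $Cd^{1/5}$ muted neighbors. By Lemma \ref{typ} i), removing them changes each $D_i$ by $O(d^{-3/10})$. Every active node therefore keeps a normalized total gain in $[\theta/2,C]$.

Among the walks of length $m$ between two active nodes, at most $Cd^{m-2+1/5}$ visit a muted node. So active nodes at most three hops apart in $\G$ are joined by at least $d^{m-1}/(2b)$ active walks. Replacing each muted node on a path of $\G$ by an active neighbor now shows that the active graph is connected. It therefore satisfies \textbf{g1)} and \textbf{g2)} with $2b$ in place of $b$. Its fading matrix is a submatrix of $W$. Hence Lemma \ref{det} applies, and the active nodes synchronize as in the proof of sufficiency.

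For a muted node, $\Sigma_i=\sum_{j\text{ active}}A_{ij}$ is almost surely nonzero, and
\[
\dot x_i+x_i=g_i+\Sigma_i^{-1}\sum_{j\text{ active}}\sum_la_{ij}^{(l)}x_j\big(t-\tau_{ij}^{(l)}\big).
\]
The derivative of the right side tends to $\alpha^\star$, and hence so does $\dot x_i$. Lemma \ref{geo} gives the claim for the Poisson network.

\head{Speed and accuracy (Theorem \ref{acc})}: In case i), $\mathbf L$ is symmetric, so $\gamma=\one$ and Lemma \ref{det} ii) applies. In case ii), $\mathcal R\ge1/n_i$ gives $\Lambda\le1/N$ when $\varepsilon_0$ is small. So the hypotheses of Lemma \ref{det} hold w.h.p., and it remains to prove the bounds on $\gamma$. We combine Gaussian concentration with a continuity argument in the strength of the fading. From now on, constants depend only on $\kappa$.

Write $A_e=1+w_e$ for each ordered link $e=(k,k')$. Put $\nabla_eh=h_k-h_{k'}$ and $\mathcal E(h)=\sum_e(\nabla_eh)^2$. Then $(h_i-h_j)^2\le\mathcal R\,\mathcal E(h)$ for all $i,j$. With $\rho=\min(1,\sqrt\kappa/20)$, define the seminorm
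\[
\Psi(w)=\sup\Big\{\Big|\sum\nolimits_{e=(k,k')}\phi_kw_e(\nabla_eh)^2\Big|:\ \mathcal E(h)\le1,\ \phi\in[1,1+\rho]^N\Big\}.
\]
It is $2\sqrt{\mathcal R}$-Lipschitz, since $\sum_e(\nabla_eh)^4\le\mathcal R$.

As in spectral sparsification \cite{SS}, use coordinates on $\one^\perp$ in which $\mathcal E$ is the squared norm. The forms $(\nabla_eh)^2$ then have positive semidefinite matrices $V_e$ with $\sum_eV_e=I$ and $\|V_e\|\le\mathcal R$, and
\[
\Psi(w)\le\Big\|\sum\nolimits_ew_eV_e\Big\|+\rho\,\Big\|\sum\nolimits_e|w_e|V_e\Big\|.
\]
For independent standard normal $\xi_e$, one has $\E\|\sum_e\xi_eV_e\|\le(2\|\sum_eV_e^2\|\log2N)^{1/2}$ \cite{Tropp}. We apply this to the first term and, after centering and symmetrizing, to the second. For small $\varepsilon_0$,
\begin{equation}\label{psi}
\E\Psi(w)\le\kappa^{-1/2}\big(\rho+3\sqrt{2\mathcal R\log2N}\big)\le1/10.
\end{equation}

\emph{Step 1: sensitivity of $\gamma$.} Let $\mathcal U$ be the set of $w$ for which $\Psi(w)<1/2$ and $\mathbf L$ has a left null vector $\gamma$ with entries in $[1,1+\rho)$. For $w\in\mathcal U$ and real $h$, the relation $\gamma^T\mathbf L=0$ gives
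\begin{equation}\label{coer}
2\sum\nolimits_k\gamma_kh_k(\mathbf Lh)_k=\sum\nolimits_{e=(k,k')}\gamma_k(1+w_e)(\nabla_eh)^2\ge\tfrac12\mathcal E(h).
\end{equation}
So $\mathbf L$ has rank $N-1$. Hence $\mathcal U$ is open, and $u_{ij}=\log(\gamma_i/\gamma_j)$ is smooth on it.

Let $h$ solve $\mathbf Lh=\one_{\{i\}}/\gamma_i-\one_{\{j\}}/\gamma_j$, which is possible because the right side is orthogonal to $\gamma$. Differentiating $\gamma^T\mathbf L=0$ and multiplying by $h$ gives $\partial u_{ij}/\partial w_e=-\gamma_k\nabla_eh$. By (\ref{coer}), $\mathcal E(h)\le4(h_i-h_j)\le4\sqrt{\mathcal R\,\mathcal E(h)}$. Thus the gradient of $u_{ij}$ has norm at most $8\sqrt{\mathcal R}$.

\emph{Step 2: truncation.} Define
\[
F(w)=\max\Big\{2\Psi(w),\ \frac{\max_{i,j}u_{ij}(w)}{\log(1+\rho)}\Big\}\quad\text{on }\mathcal U,\qquad F(w)=1\quad\text{elsewhere}.
\]
Then $F<1$ on $\mathcal U$. A limit of points at which $F$ stays bounded away from $1$ belongs to $\mathcal U$, as one sees by taking a limit of their null vectors. So $F$ is continuous, and by Step 1 it is $C\sqrt{\mathcal R}$-Lipschitz on the whole space.

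Rescale $\gamma$ to have geometric mean one. Let $\chi$ equal $1$ on $[0,1/2]$, equal $0$ on $[3/4,1]$, and be linear in between. Put $v_i=\chi(F)\log\gamma_i$ on $\mathcal U$, and $v_i=0$ elsewhere. Since $\log\gamma_i$ is the average of the $u_{ij}$ over $j$, each $v_i$ is also $C\sqrt{\mathcal R}$-Lipschitz.

Now evaluate these functions at $tw$, where $w$ is the random fading and $0\le t\le1$. By vertex-transitivity the $v_i(tw)$ have the same mean, and this mean is zero because $\sum_iv_i=0$. Gaussian concentration for Lipschitz functions gives
\begin{equation}\label{v}
\E\,v_i(tw)^2\le C\mathcal R,\qquad\E\max\nolimits_i|v_i(tw)|\le C\sqrt{\mathcal R\log N}.
\end{equation}

\emph{Step 3: continuity.} The function $\varphi(t)=\E F(tw)$ is continuous, and $\varphi(0)=0$. If $\varphi(t)\le1/3$, concentration gives $\Prob\{F(tw)>1/2\}\le e^{-c/\mathcal R}=o(1)$. Moreover, we always have
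\[
F\le2\Psi+C\max\nolimits_i|v_i|+\one_{\{F>1/2\}}.
\]
By (\ref{psi}) and (\ref{v}), the bound $\varphi(t)\le1/3$ thus implies $\varphi(t)\le1/5+C\sqrt{\varepsilon_0}+o(1)\le1/4$, for small $\varepsilon_0$ and large $N$. By continuity, $\varphi(1)\le1/4$, and so $F(w)\le1/2$ w.h.p. On this event $\gamma_i\in[1/2,2]$ and $\log\gamma_i=v_i$, so (\ref{gam}) follows from (\ref{v}).

It remains to bound $\mathcal R$ for the lattice. Tile the torus with cells of side about one third of the range. Each cell holds of the order of $d$ nodes, and cells sharing a side are completely linked. Spread a unit current from $i$ evenly over its cell, and collect it at $j$ in the same way. This costs energy $O(1/d)$. Between the two cells, use the electrical flow of the two-dimensional grid of cells, which has energy $O(\log N)$, and divide each of its currents equally among the links joining the corresponding cells. Thomson's principle gives $\mathcal R\le C(1/d+\log N/d^2)$. So $\mathcal R\log N\le\varepsilon_0$ when $\beta$ is large enough, which completes the proof.

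\end{document}
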